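\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\Lo}{\mathrm{L}}
\newcommand{\Up}{\mathrm{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}

\title{A Short Proof of the Sample Complexity Bound for Best Arm Identification in Growing Single Rooted Directed Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo search can share samples between move sequences that reach the same state, and it can enlarge its search graph as it runs. The LUCB-exMCDS algorithm of P\'elissier, Nakamura and Tabata does both on a single rooted directed acyclic graph (SR-DAG). Their main theorem bounds its number of leaf evaluations in terms of the Lambert function. We prove this bound from one chain of inequalities between two overlapping confidence intervals, followed by a count. No sample complexity theorem for fixed trees or fixed graphs is used. The proof removes one of the two asymptotic hypotheses, gives the leading constant $1+o(1)$, and applies to every rule for choosing new nodes. We also show that the gap in the theorem must be measured in the graphs actually searched.

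\medskip
\noindent\textbf{Keywords:} DAG, MCTS, BAI, LUCB, Sample Complexity
\end{abstract}

\section{Introduction}

Choosing a move by Monte Carlo tree search (MCTS) is a best arm identification (BAI) problem. The arms are the children of the root, and they can be observed only through noisy evaluations of leaves. In the fixed confidence setting, the cost of a search is the number $\tau$ of evaluations made before it stops.

Two features of practical search complicate this picture. Transpositions turn the tree into a DAG, so that several arms may depend on one leaf. Expansion changes the leaves, and with them the values of the arms, during the run.

\citet{pnt} introduced LUCB-exMCDS to accommodate both. It adds about $t^b$ nodes in its first $t$ rounds. Their main theorem (Section~2.3 of their paper) says that $\tau$ is at most of the order of the larger solution $T$ of
\[
\Delta^2\,T=8\,T^b\ln(T^b/\delta),
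\]
where $\delta$ is the risk level and $\Delta$ is the larger of the accuracy and the gap at the root. This paper gives a short, self-contained proof of that theorem.

\paragraph{Related work}
The algorithm descends from LUCB \citep{lucb} and UGapE \citep{ugape}, which were carried over to fixed game trees by \citet{kk} and \citet{huang}. Kaufmann and Koolen bound the width of the sampled leaf's interval through a sequence of lemmas on the selected path and on the selection rule. They then invert an iterated logarithm for each leaf. Huang et al.\ allow transpositions, sample two leaves per round, and use the LUCB argument that one of two intervals contains the midpoint of the two best values. Both analyses also cover minimizing nodes, which do not occur here.

The proof of \citet{pnt} first adapts the lemmas of Kaufmann and Koolen to obtain a theorem for fixed DAGs. It then applies that theorem to the growing graph, drops lower order terms and solves the resulting equation. We know of no other proof. The recent work of \citet{pel26} on search graphs analyzes different sampling and stopping rules.

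Several ingredients below are borrowed. The inclusion of an arm's interval in that of a leaf is used by both \citet{kk} and \citet{huang}. The conclusion of our Lemma~\ref{lem:width} is of the same kind as the key estimates of \citet{ugape} and \citet{kk}, and only its proof is offered as a simplification. Bounding the exploration function by its value at the total time follows \citet{huang}. The count of leaves and the equation above are from \citet{pnt}. The concentration argument is the method of mixtures of \citet{rs}; see \citet{bals} and \citet{howard} for modern versions.

\paragraph{Our contribution}
Until the algorithm stops, the intervals of its two candidate arms overlap, and together they cover the best and the second best value. The wider one therefore has at least half the length of the gap. This argument needs no case distinction on which arm is optimal or which is selected, no midpoint, and no comparison of values along paths. It concerns a single round, so it applies directly to a graph that changes. A count of rounds then gives the theorem.

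The only outside results we use are Hoeffding's lemma and Ville's inequality. They show that the confidence intervals are valid with probability $1-\delta$ even though the number of leaves is not known in advance, a point that the union bound for a fixed graph does not cover.

The original statement needs its gap to be made precise, since two possible readings make it false. Section~\ref{sec:main} gives the definition we use, and Appendix~\ref{app:gap} gives the counterexamples.

\section{Best Arm Identification in a Growing SR-DAG}

\subsection{Formalism and confidence intervals}

Let $\cD$ be a DAG with a single root $s_0$. After $t$ evaluations the search holds a finite subgraph $\cD_t$, all of whose nodes are reachable from $s_0$. Its leaf set is $\cL_t$, and its \emph{arms} are the children of $s_0$. Every leaf $\ell$, terminal in $\cD$ or not, has an oracle returning independent samples from a fixed distribution on $[0,1]$ with mean $\mu_\ell$. The value $V_t(s)$ is the largest mean of a leaf reachable from $s$ in $\cD_t$, where a leaf is reachable from itself.

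Write $m=|\cL_0|$, and let $K_t$ be the number of nodes that have been leaves up to time $t$. Fix $0<\delta\le\min(1,0.1m)$ and put
\[
\beta(n,k)=\ln\frac k\delta+3\ln\ln\frac k\delta+\frac32\ln(1+\ln n)\qquad(n\ge1,\ k\ge m).
\]
This function increases in both arguments. A leaf with $N\ge1$ samples and empirical mean $\hat\mu_\ell$ at time $t$ has the confidence interval
\begin{equation}\label{eq:ci}
\cI_\ell=[\Lo_\ell,\Up_\ell]
=\left[\hat\mu_\ell-\sqrt{\frac{\beta(N,K_t)}{2N}},\ \hat\mu_\ell+\sqrt{\frac{\beta(N,K_t)}{2N}}\,\right].
\end{equation}
An unsampled leaf has $\cI_\ell=(-\infty,\infty)$. We omit $t$ from the notation for intervals.

For an internal node $s$, the bounds $\Lo_s$ and $\Up_s$ are the maxima of the corresponding bounds over its children in $\cD_t$. The \emph{representative leaf} $\ell_s$ is reached from $s$ by moving repeatedly to a child with the largest upper bound. Consequently
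\begin{equation}\label{eq:rep}
\Up_{\ell_s}=\Up_s\qquad\text{and}\qquad\Lo_{\ell_s}\le\Lo_s .
\end{equation}
Let $\cG$ be the event that $\mu_\ell\in\cI_\ell$ at every time $t$ of the run and for every $\ell\in\cL_t$. On $\cG$, taking maxima gives $\Lo_s\le V_t(s)\le\Up_s$ for every node $s$.

\subsection{LUCB-exMCDS}

The parameters are an accuracy $\varepsilon\in[0,1]$ and an expansion parameter $b\in(0,1)$. Among the arms, the \emph{leader} and the \emph{challenger} are
\[
b_t\in\argmax_{s}\Lo_s,\qquad c_t\in\argmax_{s:\ \ell_s\ne\ell_{b_t}}\Up_s .
\]
Round $t=0,1,\dots$ has three steps, in which ties are broken arbitrarily.
\begin{itemize}
\item \textbf{Stopping.} If $\Up_{c_t}-\Lo_{b_t}<\varepsilon$, or if there is no challenger, set $\tau=t$ and return $b_t$.
\item \textbf{Expansion.} If $\lfloor(t+1)^b\rfloor>\lfloor t^b\rfloor$, attach a new node of $\cD$, if one remains, as a leaf below its parents in the current graph. Then update the intervals, the leader and the challenger. The node may be chosen by any rule that depends on the past.
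\item \textbf{Sampling.} Let $R$ be whichever of $b_t$ and $c_t$ has the wider interval, and evaluate $\ell_R$. (Take $R=b_t$ if an expansion has left no challenger.)
\end{itemize}
A round is \emph{ordinary} if the expansion test fails. At most $t^b$ of the first $t$ rounds are not ordinary, and so $K_t\le m+t^b$.

\subsection{Complexity term and sample complexity bound}\label{sec:main}

For $t<\tau$, list the values of the arms of $\cD_t$, with multiplicity, as $V_t^{(1)}\ge V_t^{(2)}\ge\cdots$. Define
\[
\Delta_*=\inf_{t<\tau}\bigl(V_t^{(1)}-V_t^{(2)}\bigr),\qquad
\Delta_{\varepsilon,*}=\max(\Delta_*,\varepsilon).
\]
If expansion leaves the two best values unchanged, $\Delta_*$ is the usual gap at the root. The bound of \citet{pnt} is
\[
\tau_{\max}=\left[\delta^{\frac{b-1}{b}}\exp\left(W_{-1}\left(\frac{\Delta_{\varepsilon,*}^2(b-1)}{8b\,\delta^{\frac{b-1}{b}}}\right)\right)\right]^{\frac1{b-1}},
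\]
where $W_{-1}(y)$, for $-1/e\le y<0$, is the solution $W\le-1$ of $We^W=y$. Statements about $\tau_{\max}$ presuppose that it is defined. In particular, the formula has no meaning at $b=1$.

\begin{theorem}\label{th:main}
Let $0<b<1$ and $0<\delta\le\min(1,0.1|\cL_0|)$. The event $\cG$ has probability at least $1-\delta$. On $\cG$, if $\Delta_{\varepsilon,*}>0$, then LUCB-exMCDS stops, and
\[
\tau\le C_b\,\tau_{\max}\qquad\text{whenever }\tau^b\ge|\cL_0|,
\]
where $C_b$ depends only on $b$. Moreover, $C_b$ may be replaced by $1+o(1)$ as $\tau^b/|\cL_0|\to\infty$, uniformly in everything except $b$.
\end{theorem}

The bound is proved in Appendix~\ref{app:main}, and the probability of $\cG$ is estimated in Appendix~\ref{app:ci}. The second hypothesis of the original theorem, $\ln|\cL_\tau|\gg\ln\ln\Delta_{\varepsilon,*}^{-2}$, is not needed.

\medskip
\noindent\textit{\textbf{Remark} (the gap). \citet{pnt} define values in the full graph $\cD$, and their supplement skips tied arms when it defines the second best arm. Each convention, taken literally, makes the bound false (Appendix~\ref{app:false}). Both are harmless when the resulting gap is at most $\varepsilon$, because the bound with $\varepsilon>0$ in place of $\Delta_{\varepsilon,*}$ holds on every run. Arms that are tied because they share the best leaf are treated in Appendix~\ref{app:shared}.}

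\medskip
\noindent\textit{\textbf{Remark} (the number of leaves). The original paper writes the leaf count in $\beta$ in several ways. We use $K_t$, the count that appears in its proof of the theorem. The bound on the event $\cG$ holds for any smaller exploration function, such as the one using $|\cL_t|$. We claim $\mathbb P(\cG)\ge1-\delta$ only for \eqref{eq:ci}.}

\section{Summary and Discussions}

The sample complexity of LUCB-exMCDS follows from two facts. An ordinary round never samples a leaf whose interval is shorter than half the gap, and at most $|\cL_0|+t^b$ leaves appear in $t$ rounds. The shape of the graph and the choice of new nodes play no part. We have treated only the stopping time, and make no claim about the correctness of the recommended arm or about best leaf identification.

\paragraph{Future directions}
The count in Appendix~\ref{app:main} allows every leaf the same number of samples. A bound that rewards a good choice of new nodes would need an assumption linking the means of temporary leaves to those of the terminal leaves below them.

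\begin{thebibliography}{99}

\bibitem[Balsubramani(2014)]{bals}
A.~Balsubramani. Sharp finite-time iterated-logarithm martingale concentration. arXiv:1405.2639, 2014.

\bibitem[Gabillon et~al.(2012)]{ugape}
V.~Gabillon, M.~Ghavamzadeh and A.~Lazaric. Best arm identification: a unified approach to fixed budget and fixed confidence. In \emph{Advances in Neural Information Processing Systems}, 2012.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Howard et~al.(2021)]{howard}
S.~R. Howard, A.~Ramdas, J.~McAuliffe and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Annals of Statistics}, 49, 2021. arXiv:1810.08240.

\bibitem[Huang et~al.(2017)]{huang}
R.~Huang, M.~M. Ajallooeian, C.~Szepesv\'ari and M.~M\"uller. Structured best arm identification with fixed confidence. In \emph{Algorithmic Learning Theory}, 2017. arXiv:1706.05198.

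\bibitem[Kalyanakrishnan et~al.(2012)]{lucb}
S.~Kalyanakrishnan, A.~Tewari, P.~Auer and P.~Stone. PAC subset selection in stochastic multi-armed bandits. In \emph{International Conference on Machine Learning}, 2012.

\bibitem[Kaufmann and Koolen(2017)]{kk}
E.~Kaufmann and W.~M. Koolen. Monte-Carlo tree search by best arm identification. In \emph{Advances in Neural Information Processing Systems}, 2017. arXiv:1706.02986.

\bibitem[P\'elissier(2026)]{pel26}
A.~P\'elissier. Certify the decision, not the outcome: Bayesian experimental design on search graphs. arXiv:2612.02877, 2026.

\bibitem[P\'elissier et~al.(2019)]{pnt}
A.~P\'elissier, A.~Nakamura and K.~Tabata. Feature selection as Monte-Carlo search in growing single rooted directed acyclic graph by best leaf identification. In \emph{SIAM International Conference on Data Mining}, 2019. arXiv:1811.07531.

\bibitem[Robbins and Siegmund(1970)]{rs}
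H.~Robbins and D.~Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Annals of Mathematical Statistics}, 41:1410--1429, 1970.

\bibitem[Ville(1939)]{ville}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\end{thebibliography}

\appendix
\bigskip
\begin{center}{\LARGE Supplementary materials}\end{center}

\section{Proof of Theorem~\ref{th:main}: the bound}\label{app:main}

Throughout this section $\cG$ holds and $\Delta=\Delta_{\varepsilon,*}\in(0,1]$.

\begin{lemma}\label{lem:width}
In an ordinary round $t<\tau$, the interval of the leaf to be sampled has width at least $\Delta/2$.
\end{lemma}

\begin{proof}
Let $w$ be the width of $\cI_R$, the wider of $\cI_{b_t}$ and $\cI_{c_t}$. By \eqref{eq:rep} it suffices to show $2w\ge\Delta$, and we may assume $w<\infty$. The leader has the largest lower bound and the algorithm has not stopped, so
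\[
\Lo_{c_t}\le\Lo_{b_t}\le\Up_{c_t}-\varepsilon .
\]
Hence $w\ge\varepsilon$, and
\begin{equation}\label{eq:chain}
V_t^{(1)}\ \le\ \max(\Up_{b_t},\Up_{c_t})\ \le\ \Lo_{b_t}+w\ \le\ \Lo_{c_t}+2w\ \le\ V_t^{(2)}+2w .
\end{equation}
The first inequality holds because every arm either shares the leader's representative leaf, and thus its upper bound, or has upper bound at most $\Up_{c_t}$. The last holds because the two distinct arms $b_t$ and $c_t$ both have value at least $\Lo_{c_t}$.
\end{proof}

\paragraph{Counting rounds.}
Let $T\le\tau$ be a positive integer and put $k=m+T^b$. Suppose that an ordinary round $t<T$ selects a leaf with $N\ge1$ earlier samples. Lemma~\ref{lem:width} gives $\sqrt{2\beta(T,k)/N}\ge\Delta/2$, that is, $N\le8\beta(T,k)/\Delta^2$. So each leaf is selected in at most $1+8\beta(T,k)/\Delta^2$ ordinary rounds before $T$. There are at most $k$ leaves and at most $k$ other rounds. Therefore
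\begin{equation}\label{eq:count}
T\le(m+T^b)\left(2+\frac{8\,\beta(T,\,m+T^b)}{\Delta^2}\right).
\end{equation}
The right side is $O(T^b\ln T)$. Hence $\tau$ is finite, and we may take $T=\tau$.

\paragraph{Passing to the Lambert function.}
Suppose $\rho=\tau^b/m\ge1$, and put $x=\ln(\tau^b/\delta)\ge\ln(10\rho)$. Since $\ln(k/\delta)\le x+1$ and $\ln\tau\le x/b$, inequality \eqref{eq:count} gives
\begin{equation}\label{eq:gamma}
\Delta^2\tau^{1-b}\le8\gamma x,\qquad
\gamma=\Bigl(1+\frac1\rho\Bigr)\,\frac{x+2+3\ln(x+1)+\frac32\ln(1+x/b)}{x}.
\end{equation}
The factor $\gamma$ is bounded in terms of $b$ alone and tends to $1$ as $\rho\to\infty$.

Put $r=(1-b)/b$, $u=rx$ and $v=-W_{-1}(-r\delta^r\Delta^2/8)\ge1$. By these definitions,
\[
\tau^{1-b}=\delta^re^u,\qquad \tau_{\max}^{1-b}=\delta^re^v=\frac{8v}{r\Delta^2}.
\]
Let $q=(\tau/\tau_{\max})^{1-b}=e^{u-v}$. There is nothing to prove if $q\le1$. Otherwise \eqref{eq:gamma} yields
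\[
q\le\gamma\,\frac uv\le\gamma(1+\ln q)\le2\gamma\sqrt q .
\]
Thus $q\le4\gamma^2$, which proves $\tau\le C_b\tau_{\max}$. As $\rho\to\infty$, we have $u\to\infty$ while $u-v=\ln q$ stays bounded, so $q\le\gamma u/v=1+o(1)$. \hfill$\blacksquare$

\medskip
\noindent\textit{\textbf{Remark} The inequality $w\ge\varepsilon$ did not use $\cG$. For $\varepsilon>0$, the bound with $\Delta=\varepsilon$ therefore holds on every run.}

\section{Proof of Theorem~\ref{th:main}: the probability of $\cG$}\label{app:ci}

We use two classical facts.
\begin{itemize}
\item If $X\in[0,1]$ has mean $\mu$, then $\mathbb E\,e^{2\lambda(X-\mu)}\le e^{\lambda^2/2}$ for all real $\lambda$ \citep{hoeffding}.
\item A nonnegative supermartingale that starts at $1$ ever reaches a level $A>0$ with probability at most $1/A$ \citep{ville}.
\end{itemize}

\paragraph{One leaf.}
Fix $k\ge m$, and put $z=\ln(k/\delta)\ge\ln10$ and $a=z+3\ln z$. Then $9/2\le a\le9z/4$. For the successive outputs $X_1,X_2,\dots$ of an oracle with mean $\mu$, write
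\[
Z_n=2\sum_{i\le n}(X_i-\mu),\qquad
\beta_n=\beta(n,k)=a+\tfrac32\ln(1+\ln n),\qquad
\lambda_n=\sqrt{2\beta_n/n}.
\]
Since $a\ge9/2$, we have $\lambda_n\ge3/\sqrt n$ and $\beta_n\le a(1+\ln n)^{1/3}$. The interval built from $n$ samples with $\beta(n,k)$ misses $\mu$ exactly when $|Z_n|>n\lambda_n$.

For $0<|\lambda|<3$ let
\[
p(\lambda)=\frac1{3|\lambda|\,h^{4/3}},\qquad h=1+\ln\frac9{\lambda^2}.
\]
Changing variables to $h$ shows that $p$ is a probability density. It is convex on $(0,3)$, because $\lambda^2p''/p=2(1-2/h)^2+40/(9h^2)$. By Hoeffding's lemma,
\[
M_n=\int_{-3}^3e^{\lambda Z_n-n\lambda^2/2}\,p(\lambda)\,d\lambda
\]
is a nonnegative supermartingale with $M_0=1$.

Suppose $Z_n>n\lambda_n$; the other sign is symmetric. Then $\lambda_n<2$, since $Z_n\le2n$. The interval $J$ with center $\lambda_n$ and radius $3/(2\sqrt n)\le\lambda_n/2$ therefore lies in $(0,3)$, and
\[
M_n\ \ge\ e^{\beta_n}\int_Je^{-n(\lambda-\lambda_n)^2/2}p(\lambda)\,d\lambda
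\ \ge\ \frac{2.17\,e^{\beta_n}p(\lambda_n)}{\sqrt n}
\ \ge\ \frac{2.17\,e^a(1+\ln n)^{1/6}}{3\sqrt{2\beta_n}}
\ \ge\ \frac{e^a}{2\sqrt a}.
\]
The second step uses the convexity of $p$, the symmetry of the Gaussian factor about $\lambda_n$, and $\int_{-3/2}^{3/2}e^{-y^2/2}dy>2.17$. The third uses $h\le1+\ln n$ at $\lambda_n$. By Ville's inequality, the probability that the interval misses $\mu$ for some $n$ is at most
\begin{equation}\label{eq:one}
2\sqrt a\,e^{-a}\le\frac{3\delta}{k\,\ln^{5/2}(k/\delta)}.
\end{equation}

\paragraph{All leaves.}
Number the leaves in order of appearance. Given the history when the $j$th leaf appears, the outputs of its oracle are independent and identically distributed. Its intervals always use $K_t\ge\max(j,m)$, so \eqref{eq:one} applies to it with $k=\max(j,m)$. Summing over $j$, and bounding the terms with $j>m$ by an integral, gives
\[
1-\mathbb P(\cG)\le\frac{3\delta}{\ln^{5/2}(m/\delta)}+\int_m^\infty\frac{3\delta\,dk}{k\ln^{5/2}(k/\delta)}
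\le\left(\frac3{(\ln10)^{5/2}}+\frac2{(\ln10)^{3/2}}\right)\delta<0.95\,\delta .
\]
This completes the proof of Theorem~\ref{th:main}. \hfill$\blacksquare$

\section{Complements on the complexity term}\label{app:gap}

Nothing in this section is needed for Theorem~\ref{th:main}.

\subsection{Two definitions of the gap that fail}\label{app:false}

In both examples $\varepsilon=0$, every oracle is constant, and $\cD_0$ consists of the root and $m\ge3$ arms. Taking $m$ large satisfies the original hypothesis on $\ln|\cL_\tau|$.

\paragraph{The gap of the full graph.}
Let the arms start disjoint paths of $D$ edges each. The end of the first path returns $1$, and every other node returns $1/2$. The gap in $\cD$ is $1/2$, so the corresponding $\tau_{\max}$ does not depend on $D$. Until the end of the first path is added, every interval contains $1/2$ and the algorithm cannot stop. Hence $\tau^b\ge D$, which is arbitrarily large.

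The bound for the gap of $\cD$ does hold after an additive correction. Fix any $\Delta\in(0,1]$, and suppose that only $B<\infty$ rounds have $\max(V_t^{(1)}-V_t^{(2)},\varepsilon)<\Delta$. Setting these rounds aside adds $B$ to the right side of \eqref{eq:count}. If $\tau\ge2B$, this at most doubles $\gamma$ in \eqref{eq:gamma}. So on $\cG$, when $\tau^b\ge m$, we have $\tau\le\max(2B,C_b'\tau_{\max})$, where $\tau_{\max}$ is computed from $\Delta$ and $C_b'$ depends only on $b$.

\paragraph{The gap that skips ties.}
Let the arms be terminal leaves returning $1,1,\frac12,\dots,\frac12$. The gap between the two largest distinct values is $1/2$. One of the first two arms is always eligible as challenger, so $\Up_{c_t}\ge1\ge\Lo_{b_t}$ and the algorithm never stops.

\subsection{Arms that share the best leaf}\label{app:shared}

In a DAG, several arms can be tied because they lead to the same best leaf. A positive gap is then still available. Let $g_t$ be the difference between the two largest leaf means in $\cD_t$, counted with multiplicity. In the six-feature example in the supplement of \citet{pnt}, $g_t$ equals the gap used there.

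\begin{proposition}
Suppose that a tie between the widths of $\cI_{b_t}$ and $\cI_{c_t}$ is resolved in favor of the arm whose representative leaf has the wider interval. Then Theorem~\ref{th:main} holds with
\[
\Delta_*=\inf_{t<\tau}\max\bigl(V_t^{(1)}-V_t^{(2)},\,g_t\bigr).
\]
\end{proposition}

\begin{proof}
Only Lemma~\ref{lem:width} needs to be extended. Let $w'\ge w$ be the width of $\cI_{\ell_R}$, and suppose that $2w'<g_t$. From \eqref{eq:chain} and $\Lo_{b_t}\le\Up_R=\Lo_{\ell_R}+w'$, each of $\Lo_{b_t}$, $\Lo_{c_t}$ and $\Lo_{\ell_R}$ is at least $V_t^{(1)}-2w'>V_t^{(1)}-g_t$. On $\cG$, the best leaf $\ell^*$ is the only leaf that can have so large a lower bound. Hence $\ell_R=\ell^*$, both arms lead to $\ell^*$, and $\Lo_{b_t}=\Lo_{c_t}=\Lo_{\ell^*}$.

Let $s$ be the arm of $\{b_t,c_t\}$ other than $R$. Then $\Up_s\ge\Up_{\ell^*}=\Up_R$, so $\cI_s$ is at least as wide as $\cI_R$. Its representative leaf $\ell_s\ne\ell^*$ satisfies $\Up_{\ell_s}\ge\Up_{\ell^*}$ and $\Lo_{\ell_s}<\Lo_{\ell^*}$, and so has a strictly wider interval than $\ell^*$. The algorithm would therefore have selected $s$, a contradiction.
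\end{proof}

\end{document}
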